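# Identifying Graphs without Sparse Eigenvectors from Random Walk Kernels and Random Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest neural module derived from a graph kernel only counts labeled walks. We ask how much randomness in the node labels makes these counts determine a given graph. We consider any $N$-node graph whose adjacency eigenvectors, over every field, have at least $\log^{25}N$ nonzero entries. Let $\delta$ be the smallest erasure threshold of its eigenspaces, viewed as linear codes. Suppose that labels are independent, each has probability at most $(1-\eta)\delta$ for a fixed $\eta>0$, and a vanishing fraction of nodes also receive one of $O(\log^2N)$ random marks. Then, with high probability, the walk counts up to order $2N$ determine the graph among all labeled graphs.

We prove this by showing that the node-level counts generate $\mathbb Z^N$, and for that property the threshold $\delta$ is sharp. As applications, constant entropy per node suffices for Paley graphs of prime order, and arbitrarily small entropy suffices for almost all regular graphs of fixed degree at least three. The results are asymptotic, assume exact counts, and give no efficient decoder.

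## 1 Introduction

Lei et al. (2017) turn graph kernels into trainable architectures. Their first graph module evaluates a random walk kernel against learned reference walks. Their later modules add depth and nonlinear aggregation, and culminate in a Weisfeiler-Lehman network. To know what these additions are needed for, one must know what the first module already retains.

For uniformly random graphs it retains everything. Xiang (2026) proved that almost all graphs are determined by their generalized spectrum. Together with the controllability theorem of O'Rourke and Touri (2016), this shows that walk counts determine almost all graphs. That result does not apply to a prescribed graph. For example, all $d$-regular graphs on $N$ nodes have the same walk counts and the same Weisfeiler-Lehman features.

The usual remedy is to randomize the node features until they act as unique identifiers, which costs at least $\log_2N$ bits per node. With few labels the problem changes. In a dense graph a single label sequence is shared by a huge number of walks, and the kernel reports only their total.

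In this paper the graph is fixed and only the labels are random. There is one evident obstruction: an eigenvector that sums to zero and is supported in one label class is orthogonal to every state of the module. For graphs with no very sparse eigenvector over any field, we show that this obstruction locates the threshold exactly, provided a few nodes carry additional marks. For these graphs:

- One random walk layer identifies the graph once all label frequencies are below a spectral quantity $\delta(G)$ by a fixed factor.
- The integrality property that certifies identification has a sharp threshold at $\delta(G)$. Its cost is $\log_2(1/\delta(G))+O(1)$ bits of entropy per node.
- The cost is bounded for several dense and sparse families.

We also show that eigenvectors over finite fields cannot be ignored. The main text states the results, and the supplementary material contains all proofs.

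## 2 From Walk Kernels to Walk Lattices

**Notations.** Graphs are finite and simple. A graph $G=(V,E)$ has $N$ nodes and adjacency matrix $A$. Given a labeling $\ell$, the diagonal matrix $P_a$ projects onto the nodes with label $a$. Similarly, $P_S$ projects onto a node set $S$. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_x$ for a coordinate vector. The random set $R_t$ contains each node independently with probability $t$. Logarithms are natural unless a base is shown, and $N$ is sufficiently large throughout.

**Random Walk Kernel.** For a word $\alpha=a_1\cdots a_j$, define the *walk vector*
$$\mathbf w_\alpha=P_{a_1}AP_{a_2}\cdots AP_{a_j}\mathbf 1 .$$
The number $\phi_\alpha=\mathbf 1^\top\mathbf w_\alpha$ counts walks with label sequence $\alpha$. With one-hot node features $\mathbf f_v$, these numbers are the features of the order-$j$ random walk kernel, up to scaling.

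A labeled graph is *identified at order $n$* if every labeled graph with the same $\phi_\alpha$ for all $|\alpha|\le n$ is isomorphic to it.

**Random Walk Kernel NNs.** The module of Lei et al. (2017), with decay $\lambda>0$, is
$$\mathbf c_1[v]=\mathbf W^{(1)}\mathbf f_v,\qquad \mathbf c_j[v]=\lambda\sum_{u\sim v}\mathbf c_{j-1}[u]\odot\mathbf W^{(j)}\mathbf f_v .$$
At width one, $\sum_v\mathbf c_j[v]$ is a polynomial in the weights with coefficients $\lambda^{j-1}\phi_\alpha$. There are only countably many labeled graphs. Hence, for almost all weights, the pooled states for $j\le n$ distinguish any two graphs that these counts distinguish. Our identification results therefore apply to a single layer of width one.

**Walk Lattice.** Let $\Lambda\subseteq\mathbb Z^N$ be the group generated by all walk vectors. It is the smallest subgroup that contains $\mathbf 1$ and is closed under $A$ and every $P_a$. We call it *full* if $\Lambda=\mathbb Z^N$.

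**Proposition 1.** *A labeled graph with a full walk lattice is identified at order $2N$.*

This is a labeled form of the integrality argument of Wang and Xu (2006). The lattice is full exactly when the walk vectors span $\mathbb F_p^N$ for every prime $p$, which is why finite fields enter.

## 3 From Eigenspaces to Label Thresholds

**Erasure Thresholds.** An *eigenspace* is a nonzero space $\mathcal E=\ker(A-\mu I)$ over the algebraic closure of $\mathbb Q$ or of some $\mathbb F_p$. Let $\mathcal E(S)$ consist of its vectors supported in $S$, and define $\theta(\mathcal E)$ by
$$\Pr\big[\mathcal E(R_{\theta(\mathcal E)})\ne0\big]=1/2 .$$
This is the erasure rate at which the code $\mathcal E$ stops being decodable. Put
$$s(G)=\min_{\mathcal E}\ \min_{0\ne\mathbf v\in\mathcal E}|\operatorname{supp}\mathbf v|,\qquad \delta(G)=\min_{\mathcal E}\theta(\mathcal E).$$
The minima exist because there are finitely many families of supports. Note that $1/(2N)\le\delta(G)<1$.

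**Marked Labelings.** Each node draws an independent *base label* from a distribution $\pi$, whose largest probability is $\pi_{\max}$. Set
$$L=\lceil\log^3N\rceil,\qquad k=\lceil150\log N\rceil,\qquad \rho=20/\log^2N .$$
Independently, each node joins at most one of $4k$ *rounds*, each with probability $\rho$. A node that joins a round draws a *level* $j\ge0$ with probability $2^{-j-1}$, capped at $\lceil3\log_2N\rceil$. The round and the level form its *mark*. The final label consists of the base label and the mark, if any.

There are $O(\log^2N)$ marks, and a node is marked with probability $O(1/\log N)$. Marking thus adds $o(1)$ bits of entropy per node. It does not depend on the edges of $G$.

### 3.1 Single Layer as Graph Identifier

**Theorem 1.** *Fix $\eta\in(0,1)$, and let $G$ be any graph with $s(G)\ge\log^{25}N$.*

*(i) Let $\pi$ be a distribution on at most $N^2$ labels with $\pi_{\max}\le(1-\eta)\delta(G)$. With probability $1-O(N^{-2})$, the marked labeling has a full walk lattice, and the labeled graph is identified at order $2N$.*

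*(ii) Under any i.i.d. labeling in which some label has probability at least $(1+\eta)\delta(G)$, the walk lattice is full with probability $o(1)$.*

All implied constants depend only on $\eta$. Almost all nodes are unmarked, so (ii) also covers marked labelings with $\pi_{\max}\ge(1+2\eta)\delta(G)$. Part (ii) concerns the lattice. It does not assert that identification fails.

For the next statement, apply (i) to $\lceil2/\delta(G)\rceil$ uniform labels. In (ii), use the fact that a distribution with entropy $H$ has an atom of mass at least $2^{-H}$.

**Corollary 1.** *If $s(G)\ge\log^{25}N$, the entropy per node that i.i.d. labels need to make the walk lattice full with probability $1-o(1)$ lies between $\log_2(1/\delta(G))-o(1)$ and $\log_2(1/\delta(G))+2$.*

### 3.2 Base Labels as an Erasure Channel

Call a subspace *invariant* if it is closed under $A$ and the projections of the base labels. An eigenvector inside one label class spans an invariant line. The main step shows that excluding these lines also excludes all other small invariant subspaces.

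**Theorem 2.** *Under the assumptions of Theorem 1(i), with probability $1-O(N^{-2})$ there is no nonzero invariant subspace of dimension at most $L$, over $\mathbb Q$ or over any $\mathbb F_p$.*

Suppose the action of $A$ on a candidate subspace is prescribed. We show that a random label then constrains the subspace, on average, at least as much as an erasure channel of rate $\pi_{\max}$. The difficulty is that the action ranges over a continuum, in infinitely many characteristics. We replace it by an algebraic witness that stays on a short list when any one block of labels is hidden. A projection inequality then takes the place of the union bound.

### 3.3 Marks as Subspace Splitting

**Theorem 3.** *Fix a graph and base labels with no nonzero invariant subspace of dimension at most $L$, over $\mathbb Q$ or any $\mathbb F_p$. After marking, the walk lattice is full with probability $1-O(N^{-2})$.*

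When all invariant subspaces are large, a sparse random set of nodes meets the support of each one. The levels then let us cut all remaining obstructions down to at most $N$ lines, and eliminate those lines. Theorem 1(i) follows from Theorems 2 and 3 and Proposition 1.

## 4 Graph Families

**Corollary 2.** *The following graphs satisfy $s(G)\ge\log^{25}N$. With the stated base labels and with marks, they are identified at order $2N$ with probability $1-O(N^{-2})$.*

*(i) Every graph with all degrees between $3$ and a fixed $\Delta$ and girth at least $200\log\log N$, using $12\Delta^2$ uniform labels.*

*(ii) Almost every $d$-regular graph, for fixed $d\ge3$, using two labels with any fixed positive probabilities.*

*(iii) Every Paley graph of prime order, using an absolute constant number of uniform labels.*

In (ii) the entropy per node can be any small positive constant. In (iii) the eigenspaces have dimension about $N/2$, so large multiplicities are allowed.

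**The Role of Finite Fields.** Large supports for real eigenvectors do not make a small alphabet sufficient.

**Proposition 2.** *For infinitely many $N$ there is a graph whose real eigenvectors all have support at least $\sqrt{N/2}$, but which is not identified at any order by any labeling with at most $\sqrt{N/8}$ labels.*

The example has eigenvectors of support three over $\mathbb F_2$.

## 5 Related Work

**Walk Kernels.** Random walk kernels are due to Gärtner et al. (2003) and Kashima et al. (2003). Kriege (2022) reaches Weisfeiler-Leman expressiveness by grouping walks at their start nodes and re-encoding them. We keep the kernel and randomize its input.

**Spectral Determination.** The closest identification theorem is that of Xiang (2026), which needs no labels but concerns $G(N,1/2)$. Van de Berg and Van Werde (2026) study the spectral question for sparse random graphs. Our theorem applies to individual graphs, including regular ones. We know of no earlier general threshold of this kind.

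**Random Features and Sceneries.** Sato et al. (2021) and Abboud et al. (2021) strengthen nonlinear message passing by random features that individualize nodes. Nerem et al. (2026) study random-feature networks across graph sizes. Scenery reconstruction recovers labels from walks on a known graph (Matzinger, 2005; Finucane et al., 2014). Here the competing graph is arbitrary.

**Proof Techniques.** We use the threshold inequality of Tillich and Zémor (2000). Comparing a channel with erasures one coordinate at a time is familiar in coding theory, for example in Samorodnitsky (2020). Restricting attention to primes that divide a known minor is an idea used by Nguyen and Wood (2022). Splitting by kernels and images resembles the MeatAxe (Parker, 1984). The first-moment argument for regular graphs is a coarse relative of those of Mészáros (2020) and Huang (2021). The Paley argument follows Kudekar et al. (2017).

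## 6 Conclusion

For graphs without sparse eigenvectors over any field, one erasure threshold decides when marked random labels make the walk lattice full. Below it, a random walk layer of width one loses no information about the graph. Our constants are far from practical, and the layer has order $2N$. It remains open whether the marks can be removed, and whether supports of size $C\log N$ suffice.

## References

- Abboud, Ceylan, Grohe, Lukasiewicz (2021). The surprising power of graph neural networks with random node initialization. IJCAI.
- Alon, Hoory, Linial (2002). The Moore bound for irregular graphs. Graphs Combin.
- Finner (1992). A generalization of Hölder's inequality and some probability inequalities. Ann. Probab.
- Finucane, Tamuz, Yaari (2014). Scenery reconstruction on finite abelian groups. arXiv:1105.5569.
- Gärtner, Flach, Wrobel (2003). On graph kernels: hardness results and efficient alternatives. COLT.
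- Godsil, McKay (1982). Constructing cospectral graphs. Aequationes Math.
- Heintz (1983). Definability and fast quantifier elimination in algebraically closed fields. Theoret. Comput. Sci.
- Huang (2021). Invertibility of adjacency matrices for random $d$-regular graphs. Duke Math. J.
- Huffman, Pless (2003). *Fundamentals of Error-Correcting Codes.*
- Jelonek (2005). On the effective Nullstellensatz. Invent. Math.
- Kashima, Tsuda, Inokuchi (2003). Marginalized kernels between labeled graphs. ICML.
- Kriege (2022). Weisfeiler and Leman go walking. arXiv:2205.10914.
- Kudekar, Kumar, Mondelli, Pfister, Şaşoğlu, Urbanke (2017). Reed-Muller codes achieve capacity on erasure channels. IEEE Trans. Inf. Theory.
- Lei, Jin, Barzilay, Jaakkola (2017). Deriving neural architectures from sequence and graph kernels. ICML.
- Matzinger (2005). Reconstructing a two-color scenery by observing it along a simple random walk path. Ann. Appl. Probab.
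- McKay (1981). The expected eigenvalue distribution of a large regular graph. Linear Algebra Appl.
- Mészáros (2020). The distribution of sandpile groups of random regular graphs. Trans. AMS.
- Nerem, Black, Vasileiou, Morris, Wang (2026). The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.
- Nguyen, Wood (2022). Random integral matrices: universality of surjectivity and the cokernel. Invent. Math.
- O'Rourke, Touri (2016). On a conjecture of Godsil concerning controllable random graphs. arXiv:1511.05080.
- Parker (1984). The computer calculation of modular characters. In *Computational Group Theory.*
- Samorodnitsky (2020). An upper bound on $\ell_q$ norms of noisy functions. IEEE Trans. Inf. Theory.
- Sato, Yamada, Kashima (2021). Random features strengthen graph neural networks. SDM.
- Talagrand (1994). On Russo's approximate zero-one law. Ann. Probab.
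- Tillich, Zémor (2000). Discrete isoperimetric inequalities and the probability of a decoding error. Combin. Probab. Comput.
- Van de Berg, Van Werde (2026). Are sparse graphs typically determined by their spectrum? arXiv:2602.22757.
- Wang, Xu (2006). A sufficient condition for a family of graphs being determined by their generalized spectra. European J. Combin.
- Xiang (2026). Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047.

---

# Supplementary Material

Write $s=s(G)$ and $\delta=\delta(G)$. A node set $S$ is *bad* if $\mathcal E(S)\ne0$ for some eigenspace $\mathcal E$.

## A Auxiliary Lemmas

**Lemma 1.** *Apply all products of a family of $N\times N$ zero-one matrices to a family of zero-one vectors. If the results span $\mathbb Q^N$, they span $\mathbb F_p^N$ for all but at most $N^3$ primes.*

**Proof:** The span grows with the number of factors until it stabilizes, so products of fewer than $N$ factors suffice. The resulting vectors have entries at most $N^N$. Every exceptional prime divides one fixed nonzero minor, whose absolute value is at most $N!\,N^{N^2}\le2^{N^3}$. ∎

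**Lemma 2.** *Consider $B\ge2$ independent finite random sources and events $\Omega_\omega$, each of probability at most $\varepsilon$. Suppose that whenever all sources but one are fixed, at most $K$ of the events remain possible. Then $\Pr[\bigcup_\omega\Omega_\omega]\le K\varepsilon^{1/B}$.*

**Proof:** Let $\Omega_\omega^i$ be the event that $\Omega_\omega$ is possible given all sources except the $i$-th. The Loomis-Whitney inequality for product measures (Finner, 1992) states that $\Pr[\Omega_\omega]^{B-1}\le\prod_i\Pr[\Omega^i_\omega]$. By the AM-GM inequality,
$$\Pr[\Omega_\omega]\le\varepsilon^{1/B}\Pr[\Omega_\omega]^{1-1/B}\le\frac{\varepsilon^{1/B}}B\sum_i\Pr[\Omega_\omega^i].$$
Sum over $\omega$, using $\sum_\omega\Pr[\Omega^i_\omega]\le K$. ∎

A system $X$ of integer polynomial equations in $m$ variables defines a variety $X_p$ in each characteristic $p$, including $p=0$. The *height* of an irreducible component is its dimension, increased by one if $p=0$. Let $\operatorname{ht}X\le m+1$ be the largest height, and call the components that attain it *top components*.

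If $X_p\subseteq X'_p$ for all $p$ and $\operatorname{ht}X=\operatorname{ht}X'$, then every top component of $X$ is a top component of $X'$.

**Lemma 3.** *If the equations have degree at most $d\ge3$ and coefficients of absolute value at most $H\ge2$, there are at most $d^{O(m^2)}\log H$ top components.*

**Proof:** By Bézout's inequality, each $X_p$ has at most $d^m$ components (Heintz, 1983). Let $j=\dim X_0$, with $\dim\emptyset=-1$. A prime contributes a top component only if $\dim X_p>j$, so it suffices to count these primes.

Adjoin $j+1$ affine equations with indeterminate coefficients $\mathbf t$. The enlarged system $(f_i)$ has no zero over the algebraic closure of $\mathbb Q(\mathbf t)$. The effective Nullstellensatz gives $\sum_ig_if_i=1$ with $\deg(g_if_i)\le2d^m$ (Jelonek, 2005).

This identity is a linear system in the coefficients of the $g_i$, with at most $n=(2d^m+1)^m$ equations. By Cramer's rule, some nonzero minor $\Delta(\mathbf t)\in\mathbb Z[\mathbf t]$ lies in the ideal generated by the $f_i$ over $\mathbb Z[\mathbf t]$. Its coefficients have absolute value at most $(nH)^n$.

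Fix a nonzero coefficient. If $p$ does not divide it, then $X_p$ misses the intersection of $j+1$ generic affine hyperplanes, so $\dim X_p\le j$. At most $n\log_2(nH)$ primes remain. ∎

**Lemma 4.** *Fix $\eta\in(0,1)$, and suppose $s\ge\log^{25}N$.*

*(a) The set $R_{(1-\eta)\delta}$ is bad with probability $\exp(-\Omega(s/\log^2N))$.*

*(b) If $\theta(\mathcal E)=\delta$ and $(1+\eta)\delta\le1$, then $\dim\mathcal E(R_{(1+\eta)\delta})\ge2$ with probability $1-o(1)$.*

**Proof:** Fix $\mathcal E$, and write $\theta=\theta(\mathcal E)$ and $F(t)=\Pr[\mathcal E(R_t)\ne0]$. If deleting a node from $S$ destroys the event $\mathcal E(S)\ne0$, then $\mathcal E(S)$ is a line. Deleting any node in its support then has the same effect, so there are at least $s$ such nodes.

For increasing events with this property, Tillich and Zémor (2000) prove that $F(t)\le\Phi(z)$ for $t<\theta$ and $F(t)\ge\Phi(z)$ for $t>\theta$. Here $\Phi$ is the standard normal distribution function and
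$$z=\sqrt{2s}\,\Big(\sqrt{\log(1/\theta)}-\sqrt{\log(1/t)}\Big).\tag{1}$$

(a) There are at most $N$ eigenspaces in each characteristic, and $\log(1/\delta)=O(\log N)$. By (1), the set $R_{(1-\eta/2)\delta}$ is bad in any one characteristic with probability at most $\varepsilon_0=\exp(-\Omega(s/\log N))$.

Let $t=(1-\eta)\delta$, and choose $B=\Theta(\log N)$ with $t^{1-1/B}\le(1-\eta/2)\delta$. Write $R_t$ as the intersection of $B$ independent sets of density $t^{1/B}$. Let $R^{-i}$ be the intersection of all but the $i$-th. With probability at least $1-B\varepsilon_0$, no $R^{-i}$ is bad in characteristic zero. Let $\Omega_p$ be the event that this holds and that $R_t$ is bad in characteristic $p$.

A set $S$ is bad in a given characteristic exactly when the vectors $A^j\mathbf e_x$, for $j\ge0$ and $x\notin S$, fail to span. Indeed, their orthogonal complement is the largest $A$-invariant space supported in $S$. By Lemma 1, fixing $R^{-i}$ therefore leaves at most $N^3$ events $\Omega_p$ possible. Lemma 2 bounds the total probability by $B\varepsilon_0+N^3\varepsilon_0^{1/B}$.

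(b) Russo's formula gives $tF'(t)\ge s\Pr[\dim\mathcal E(R_t)=1]$. Integrating, we find $t\in[(1+\eta/2)\delta,(1+\eta)\delta]$ with $\Pr[\dim\mathcal E(R_t)=1]=O(1/s)$. At this $t$, (1) gives $F(t)=1-o(1)$. The claim follows by monotonicity. ∎

## B Proof of Proposition 1

The rational span of the $\mathbf w_\alpha$ with $|\alpha|\le j$ grows with $j$ until it stabilizes. Since the lattice is full, it equals $\mathbb Q^N$ for $j=N$.

Let $G'$ have the same counts up to order $2N$. The counts of order one show that it has $N$ nodes. For $|\alpha|,|\beta|\le N$, each of $\mathbf w_\alpha^\top\mathbf w_\beta$ and $\mathbf w_\alpha^\top A\mathbf w_\beta$ is either identically zero or one of these counts. Hence there is an orthogonal matrix $Q$ with $Q\mathbf w_\alpha=\mathbf w'_\alpha$ for $|\alpha|\le N$, and it satisfies $QA=A'Q$.

Each walk vector is supported in the class of its first letter, so $QP_a=P'_aQ$. Summing over one-letter words gives $Q\mathbf 1=\mathbf 1$. Thus $Q\mathbf w_\alpha=\mathbf w'_\alpha$ for every word.

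Because $\Lambda=\mathbb Z^N$, the matrix $Q$ is integral. An integral orthogonal matrix that fixes $\mathbf 1$ is a permutation matrix, and this permutation is an isomorphism. ∎

## C Proof of Theorem 2

An invariant subspace $U$ is the direct sum of the spaces $P_aU$. Fix their dimensions $r_a$, with $1\le r=\sum_ar_a\le L$. There are at most $N^{3L}$ choices, so it suffices to prove a bound $\exp(-\Omega(\log^{14}N))$ for each.

Split the row space of dimension $r$ into coordinate subspaces $Y_a$ of dimensions $r_a$. A basis of $U$ adapted to the labels gives a nonzero $N\times r$ matrix $z$, with rows $z_x$, and an $r\times r$ matrix $M$ such that
$$Az=zM,\qquad z_x\in Y_{\ell(x)}\ \text{ for all }x.\tag{2}$$

**Blocks.** Let $\Sigma=\{a:r_a>0\}$, and let $D$ be the set of nodes with a label in $\Sigma$. We may assume $\pi(\Sigma)>0$. Given $D$, the labels in $D$ are independent with law $\pi'_a=\pi_a/\pi(\Sigma)$. Put $\gamma=\max_{a\in\Sigma}\pi'_a$.

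Assign each node of $D$ independently and uniformly to one of $B=\lceil2L^3/\eta\rceil$ blocks. For $I\subseteq[B]$, let $D_I$ be the union of the blocks in $I$. Let $R'$ contain each node of $D$ independently with probability $\gamma$.

Suppose $|I|\le L^2+1$. Before any conditioning, $R'\cup D_I$ contains each node independently with probability at most
$$\pi_{\max}+L\pi_{\max}(L^2+1)/B\le(1+\eta)\pi_{\max}\le(1-\eta^2)\delta .$$
By Lemma 4(a), it is bad with probability at most $\varepsilon^2$, where $\varepsilon=\exp(-\Omega(\log^{23}N))$. By Markov's inequality, except with probability $2^B\varepsilon$, the set $D$ and its blocks satisfy
$$\Pr_{R'}[R'\cup D_I\text{ is bad}]\le\varepsilon\qquad\text{for all }|I|\le L^2+1.\tag{3}$$
Fix such a choice. The labels in the $B$ blocks are now independent sources.

Let $\nu_I(M)$ be the dimension of the space of matrices $z$ satisfying
$$Az=zM,\qquad z_x=0\ \ (x\notin D),\qquad z_x\in Y_{\ell(x)}\ \ (x\in D\setminus D_I).$$
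The condition $\nu_I(M)>0$ is the vanishing of maximal minors. It is therefore a system $X^I$ of integer equations in the $r^2$ entries of $M$. Their degrees are at most $NL$, and their coefficients are at most $(2NL)^{NL}$ in absolute value.

The system does not depend on the labels in $D_I$, and its solution set grows with $I$. By Lemma 3 it has at most $K_0=\exp(O(\log^{13}N))$ top components. By (2), we must bound the probability that $X^\emptyset$ has a solution in some characteristic.

**A Fixed Matrix.** Fix a characteristic, a matrix $M$, and a set $I$ with $|I|\le L^2+1$. We claim that
$$\Pr[\nu_I(M)>0]\le NL\varepsilon.\tag{4}$$

Consider a node $x\in D\setminus D_I$, with arbitrary subspace constraints fixed at all other nodes. Let $Z_x$ be the space of values that $z_x$ takes when $x$ is unconstrained. Let $\nu_0$ be the solution dimension under the constraint $z_x=0$. Under the constraint $z_x\in Y$, the dimension is $\nu_0+\dim(Z_x\cap Y)$. Since the sum of the $Y_a$ is direct,
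$$\sum_a\pi'_a\dim(Z_x\cap Y_a)\le\gamma\dim Z_x .$$
So the expected dimension cannot decrease if we replace the label constraint at $x$ by the following rule: leave $z_x$ free with probability $\gamma$, and set it to zero otherwise.

Make this replacement at every node of $D\setminus D_I$ in turn. At the end, the columns of a nonzero solution span an $A$-invariant space supported in $R'\cup D_I$. That space contains an eigenvector, so this set is bad. The solution dimension never exceeds $NL$. Hence (3) gives $\mathbb E\,\nu_I(M)\le NL\varepsilon$, which proves (4).

**All Matrices and Characteristics.** For $|I|\le L^2+1$ and an irreducible variety $Z$ in some characteristic, let $\Omega_{I,Z}$ be the event that $Z$ is a top component of $X^I$ and of $X^{I\cup\{i\}}$ for every $i\in[B]$.

Applying (4) to any fixed point of $Z$ gives $\Pr[\Omega_{I,Z}]\le NL\varepsilon$. The labels outside block $i$ determine every $X^{I\cup\{i\}}$. They therefore leave at most $2^BK_0$ of these events possible.

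Suppose $X^\emptyset$ has a solution. Choose $I$ maximal subject to $\operatorname{ht}X^I\ge|I|$. Then $|I|\le r^2+1<B$. For every $i\notin I$, maximality gives
$$|I|\le\operatorname{ht}X^I\le\operatorname{ht}X^{I\cup\{i\}}\le|I| .$$
Thus $\Omega_{I,Z}$ occurs for any top component $Z$ of $X^I$. By Lemma 2, the probability of this is at most
$$2^BK_0\,(NL\varepsilon)^{1/B}=\exp\big(O(\log^{13}N)-\Omega(\log^{14}N)\big),$$
because $B=O(\log^9N)$. ∎

## D Proof of Theorem 3

Let $\mathcal B$ be the ring generated by $A$ and the base projections. It is closed under transposition. Throughout, $\mathbb F$ is $\mathbb Q$ or some $\mathbb F_p$.

**Controlling Sets.** A node set $T$ *controls* over $\mathbb F$ if for every nonzero $\mathbf u\in\mathbb F^N$ there is $b\in\mathcal B$ with $P_Tb\mathbf u\ne0$. Equivalently, no nonzero invariant subspace vanishes on $T$. Equivalently again, the vectors $b\mathbf e_x$, for $b\in\mathcal B$ and $x\in T$, span $\mathbb F^N$.

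Pick nodes uniformly with replacement. Let $Z$ be the sum of the minimal nonzero invariant subspaces that vanish at all picks so far. The support of $Z$ has at least $\dim Z$ nodes. A pick in this support excludes some minimal subspace, which then meets the new $Z$ trivially. So that pick lowers $\dim Z$ by more than $L$.

Each pick therefore multiplies $\mathbb E\dim Z$ by at most $1-L/N$. The set $R_t$ arises from a Poisson number of picks with mean at least $tN$. It thus fails to control over $\mathbb F$ with probability at most $Ne^{-tL}$.

Couple $R_\rho$ so that it contains two independent copies of $R_{\rho/2}$. The first controls over $\mathbb Q$ except with probability $N^{-9}$. By Lemma 1 it then controls over all but $N^3$ prime fields. The second controls over each remaining field except with probability $N^{-9}$.

Hence, with probability $1-O(N^{-5})$, the node set of each of the $4k$ rounds controls over every $\mathbb F$. Fix these sets, so that only the levels remain random.

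Represent the level of $x$ as $\lfloor\xi_x\rfloor$, where the $\xi_x$ are independent and $\Pr[\xi_x>t]=2^{-t}$. The cap is reached with probability at most $N^{-2}$, so we may ignore it. For a round with node set $T$, put $S_j=\{x\in T:\xi_x\ge j\}$. Each $P_{S_j}$ is a sum of projections of final labels.

**Claim.** Fix $\mathbb F$ and $2k$ of the rounds. Let $\mathcal A$ be the ring generated by $\mathcal B$ and the matrices $P_{S_j}$ of these rounds. Then $\mathcal A\mathbf 1$ spans $\mathbb F^N$ with probability at least $1-N^{-9}$.

**Splitting.** We maintain a list of subspaces of total dimension $N$ such that every nonzero $\mathcal A$-invariant subspace meets one of them nontrivially. The initial list consists of $\mathbb F^N$. For $\psi\in\mathcal A$, we may *split* a member $W$ into $W\cap\ker\psi$ and $\psi W$. This preserves both properties.

Let $\Psi=\sum_W\binom{\dim W}2$. In a round with node set $T$, treat each $W$ of dimension $m\ge2$ as follows.

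*Case 1: every map $P_Tb$ with $b\in\mathcal B$ has rank at most $m/2$ on $W$.* Split by one that is nonzero on $W$, and repeat on the kernel until it vanishes. This is possible because $T$ controls. All pieces have dimension at most $m/2$, so the contribution of $W$ to $\Psi$ is at least halved.

*Case 2: some $P_Tb$ has rank $m'>m/2$ on $W$.* Choose $b$ before revealing the levels of this round. Put $h=\lfloor m'/2\rfloor$, so that $m/6\le h\le m/2$. As $t$ increases, the rank of $bW$ restricted to $\{x\in T:\xi_x>t\}$ falls in unit steps. Let $\tau$ be the first time it equals $h$, and choose $h$ surviving coordinates that are independent on $bW$.

By memorylessness, each of them survives until $j=\lceil\tau\rceil$ with probability at least $1/2$. So the rank $r$ of $P_{S_j}b$ on $W$ satisfies $r\le h$ and $\mathbb Er\ge h/2$. Splitting by this map lowers $\Psi$ by $r(m-r)$. The expected decrease is at least $m^2/24\ge\frac1{12}\binom m2$.

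Thus each round multiplies $\mathbb E\Psi$ by at most $11/12$. After $k$ rounds, $\Psi=0$ except with probability $N^2(11/12)^k\le N^{-10}$. In that case every nonzero $\mathcal A$-invariant subspace contains one of at most $N$ listed lines.

**Elimination.** Let $\mathbf u$ span a listed line. In each of the next $k$ rounds, choose $b$ with $P_Tb\mathbf u\ne0$. The set $S_1$ is a uniformly random subset of $T$, so $\mathbf 1^\top P_{S_1}b\mathbf u\ne0$ with probability at least $1/2$. Except with probability $N2^{-k}$, this happens at least once for every listed line.

The orthogonal complement of $\mathcal A\mathbf 1$ is $\mathcal A$-invariant and now contains no listed line. It is therefore zero, which proves the claim.

**All Primes.** Apply the claim over $\mathbb Q$ to the first $2k$ rounds. By Lemma 1, at most $N^3$ primes remain, and they do not depend on the levels of the last $2k$ rounds. Apply the claim to those rounds for each remaining prime. With probability $1-O(N^{-6})$, the walk vectors span modulo every prime, so $\Lambda=\mathbb Z^N$. ∎

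## E Proof of Theorem 1

Part (i) follows from Theorems 2 and 3 and Proposition 1.

For (ii), the frequent label class can be coupled to contain $R_{(1+\eta)\delta}$. By Lemma 4(b), with probability $1-o(1)$ it supports a two-dimensional subspace of an eigenspace. This subspace contains a nonzero $\mathbf v$ with $\mathbf v^\top\mathbf 1=0$. The vector $\mathbf v$ is an eigenvector of $A$ and of every $P_a$, so it is orthogonal to all walk vectors. They fail to span over this field, and hence do not generate $\mathbb Z^N$. ∎

## F Proof of Corollary 2

Suppose first that all degrees are at least three. Let $S$ be the support of an eigenvector, and let $S'$ be the set of its outside neighbors. Each node of $S'$ has at least two neighbors in $S$. The number $e$ of edges touching $S$ therefore satisfies $e\ge2|S'|$ and $e\ge\frac32|S|+|S'|$. Combining these,
$$e\ge1.2\,|S\cup S'|.\tag{5}$$

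**Proof of (i).** A graph with average degree at least $2.4$ and girth $g$ has at least $1.4^{g/2-2}$ nodes (Alon et al., 2002). By (5), $s\ge1.4^{g/2-2}/(\Delta+1)\ge\log^{25}N$.

Join two nodes when their distance is at most two. The restriction of an eigenvector to a component of its support in this new graph is again an eigenvector. So every bad set contains a connected set of size $s$ in the new graph. There are at most $N(\mathrm e\Delta^2)^s$ such sets. A union bound gives $\delta\ge1/(6\Delta^2)$, and Theorem 1 applies with $\eta=1/2$.

**Proof of (ii).** We use the pairing model, which is simple with probability bounded away from zero. The expected number of $t$-node sets spanning more than $1.1t$ edges is at most $(C_d(t/N)^{0.1})^t$. For a small constant $c'>0$, the sum over $t\le c'N$ tends to zero. By (5), with high probability $s\ge cN$, where $c=c'/(d+1)$.

Fix $\epsilon>0$. We show that, with high probability, every eigenspace has dimension below $\epsilon N$. In characteristic zero, the limiting spectral distribution has no atoms (McKay, 1981). So all multiplicities are $o(N)$, and $A\otimes I-I\otimes A$ has rational nullity $o(N^2)$.

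By Hadamard's inequality, a nonzero minor of maximal order of this matrix is at most $(2d)^{N^2/2}$ in absolute value. An eigenspace of dimension at least $\epsilon N$ in characteristic $p$ makes $p$ divide that minor at least $\epsilon^2N^2/2$ times. Hence $p\le(2d)^{1/\epsilon^2}$. Conjugate eigenvalues have equal multiplicities, so the eigenvalue has degree at most $1/\epsilon$ over $\mathbb F_p$. Only boundedly many finite fields and eigenvalues remain. Fix one of each.

For a vector in the eigenspace, record its value at each node and at the far end of each half-edge. These records have polynomially many empirical distributions. Fix one. Let $h$ be the entropy of the node value. Let $h'$ be the conditional entropy of the far value given the near value, along a uniformly chosen half-edge. Near and far values have the same distribution, so $h'\le h$.

By concavity, the conditional entropies of the $d$ half-edge positions average at most $h'$. The eigenvector equation determines the position with the largest conditional entropy from the rest. So there are at most $\exp(N(h+(d-1)h'))$ records. By Stirling's formula, a random pairing agrees with a given record with probability at most $\exp(-dN(h+h')/2+o(N))$. The product is
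$$\exp\big(N(d/2-1)(h'-h)+o(N)\big)\le\exp(o(N)).$$
Thus the eigenspace has expected cardinality $\exp(o(N))$, and Markov's inequality gives the dimension bound.

Finally, fix $\beta>0$ and reveal the nodes outside $R_{1-\beta}$ in random order. Consider the vectors of an eigenspace that vanish at all revealed nodes. While this subspace is nonzero, the next node lowers its dimension with probability at least $c$. For $\epsilon<c\beta/4$, it reaches zero with probability $1-o(1)$. Hence $\delta\ge1-\beta$ with high probability, for every fixed $\beta$, and Theorem 1 applies.

**Proof of (iii).** In characteristic different from $N$, the Fourier transform places every eigenspace inside a quadratic residue code of dimension $(N+1)/2$. Over a finite field of definition, such a code has minimum weight at least $\sqrt N$ (Huffman and Pless, 2003, §6.6). Minimum weight is unchanged by field extension. The bound in characteristic zero follows by scaling an eigenvector and reducing it modulo a prime.

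In characteristic $N$, a translation-invariant space of dimension $m$ consists of the polynomial functions of degree below $m$. The row of $A-\mu I$ at zero is the function
$$\tfrac12\big(1+x^{(N-1)/2}\big)-\big(\mu+\tfrac12\big)\big(1-x^{N-1}\big),$$
which has degree at least $(N-1)/2$. So an eigenspace has dimension at most $(N-1)/2$, and its nonzero vectors have support above $N/2$. In all cases, $s\ge\sqrt N$ and $\dim\mathcal E\le0.6N$.

Fix $\mathcal E$. Let $h(t)$ be the probability that some vector of $\mathcal E(R_t\cup\{0\})$ is nonzero at node $0$. By translation symmetry, the derivative of $\mathbb E\dim\mathcal E(R_t)$ is $Nh(t)$. Thus $\int_0^1h\le0.6$, and monotonicity gives $h(1/4)\le0.8$.

Let $I_x$ be the probability that node $x$ is pivotal for this event, so that $\sum_xI_x=h'$. For $t\le1/2$, the inequality of Talagrand (1994) states that
$$h(1-h)\le Kt\log(2/t)\sum_x\frac{I_x}{\log(1/(tI_x))},$$
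with an absolute constant $K$. Multiplication by nonzero squares preserves the event, so $I_x\le2h'/(N-1)$.

If $th'\le\sqrt N$, every denominator is at least $\frac13\log N$. Otherwise $h'>\sqrt N/t$. In either case, for an absolute $c>0$,
$$\frac{h'}{h(1-h)}\ge\frac{c\log N}{t\log(2/t)} .$$
The integral of $1/(t\log(2/t))$ diverges at zero. Integrating down from $1/4$ therefore gives an absolute $t_0>0$ with $h(t_0)\le N^{-2}$. Then $\Pr[\mathcal E(R_{t_0})\ne0]\le Nh(t_0)<1/2$. So $\delta\ge t_0$, and $\lceil2/t_0\rceil$ uniform labels suffice. ∎

## G Proof of Proposition 2

Let $m\ge4$ and $n=2^m-1$. Take two copies $X,Y$ of $\mathbb F_2^m\setminus\{0\}$, and join $x\in X$ to $y\in Y$ when $x\cdot y=1$. Then $N=2n$.

The biadjacency matrix $C$ satisfies $C^2=2^{m-2}(I+J)$, where $J$ is the all-ones matrix. The eigenvectors for $\pm2^{m-1}$ have full support. All other real eigenvectors have eigenvalue $\pm2^{m/2-1}$ and sum to zero on each side. On them $C$ acts as $C-J/2$, whose entries are $\pm1/2$. Evaluating the eigenvector equation at an entry of largest absolute value shows that the support is at least $2^{m/2}\ge\sqrt{N/2}$.

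With at most $\sqrt{N/8}$ labels, some label class contains at least $2\sqrt n$ nodes of $X$. These nodes form more than $n$ pairs, so two pairs have the same sum. This gives four distinct nodes with the same label and sum zero. Every node of $Y$ has zero, two or four neighbors among them.

Apply the switching of Godsil and McKay (1982). Let $Q$ act as $J/2-I$ on these four coordinates and as the identity elsewhere. Then $QAQ$ is an adjacency matrix. The orthogonal matrix $Q$ fixes $\mathbf 1$ and commutes with every $P_a$, so all labeled walk counts are unchanged.

Modulo two, the switch adds the same function to four rows of $C$. This function is the indicator of the complement of a subspace of codimension two, and it is not linear. The other $n-4$ rows still span all linear functions. The rank of the adjacency matrix over $\mathbb F_2$ therefore rises from $2m$ to $2m+2$, and the two graphs are not isomorphic. ∎
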